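# Sharp transfer of quadratic risk between Gaussian and non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

Most denoising methods, wavelet thresholding among them, are analysed under white Gaussian noise. We show that, for bounded signals, their mean square error guarantees carry over to i.i.d. noise with an arbitrary distribution $P$, provided that the Gaussian variance exceeds the inverse Fisher information of $P$. For every Gaussian denoiser there is a denoiser for $P$ whose risk at each signal is at most $1+\eta$ times as large, plus a remainder. The remainder is proportional to the number of samples that a pilot estimator fails to locate in strong Gaussian noise. The constants do not depend on the sample size, and $P$ needs neither moments nor a density. A symmetric $P$ need not be known, at the cost of a logarithmic term.

A converse holds under a Kullback–Leibler condition satisfied by Cauchy noise and by exponential power noise with exponent above $1/2$. For such noises, the minimax risk is asymptotically the Gaussian one, constant included, over every compact convex class of continuous functions and over uniformly bounded Besov classes down to the critical smoothness for embedding in $L_2$. The estimators are obtained from a minimax theorem, and no fast algorithm is claimed.

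*Key Words and Phrases:* denoising, non-Gaussian noise, Fisher information, minimax constants, mutual information, adaptation, Cauchy distribution.

## 1 Introduction

The theory of signal denoising is most complete for white Gaussian noise. In that setting, wavelet methods satisfy oracle inequalities (DONOHO and JOHNSTONE, 1994), and minimax risks over Besov balls can be attained with their exact constants (DONOHO and JOHNSTONE, 1998, ZHANG, 2005). We consider the model
$$y_i=\theta_i+\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are i.i.d. with a general distribution $P$, and ask which Gaussian guarantees remain attainable.

ANTONIADIS *et al.* (2002) derived thresholding rules for exponential power and Cauchy noise from Maximum A Posteriori criteria, and left their minimax behaviour open. Behind that question lies the problem of finding the best performance possible under such noise. Given enough moments, ordinary thresholding retains its Gaussian rates, with the variance of $P$ as the noise level (NEUMANN and VON SACHS, 1995, AVERKAMP and HOUDRÉ, 2005). Thresholding local medians avoids moment conditions and gives the level $1/(4p(0)^2)$, where $p$ is the noise density (BROWN *et al.*, 2008). For general star-shaped signal sets and heavy tails, PENG *et al.* (2026) obtain rates up to constants.

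Parametric theory suggests that the correct level is the inverse Fisher information $1/J(P)$, even for an unknown symmetric $P$ (STONE, 1975). EFROMOVICH (1996) obtained the corresponding sharp constants over Sobolev classes. GRAMA and NUSSBAUM (2002) proved asymptotic equivalence with a Gaussian experiment, in the sense of Le Cam, for a known regular density and Hölder smoothness above $1/2$. Both results depend on a particular smoothness class.

In this paper, we prove a comparison in which no signal class appears. Fix $B$, $\eta>0$ and $0<\tau<J(P)$. For every estimator $T$ used in Gaussian noise of variance $1/\tau$, there is an estimator $T^*$ for the noise $P$ such that
$$R_P(T^*,\theta)\le(1+\eta)R^G_\tau(T,\theta)+C\,N_\delta(S,\theta)\qquad\text{for all }\theta\in[-B,B]^n. \tag{1}$$
Here $R_P$ and $R^G_\tau$ are quadratic risks. The term $N_\delta(S,\theta)$ is the expected number of coordinates that an arbitrary pilot estimator $S$ misses by more than $\delta$ in Gaussian noise of variance $1/\delta$. The constants $\delta$ and $C$ do not depend on $n$, $T$ or $S$. For signals of bounded variation, a simple pilot makes the remainder $O(\log n)$.

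Since (1) holds signal by signal, it transfers oracle inequalities and adaptivity as well as minimax bounds. Theorem 1 establishes (1) and, under a regularity condition on $P$, its converse for $\tau>J(P)$. Theorem 2 treats unknown symmetric noise.

The closest work in method concerns *channel universality* in Bayesian low-rank models (LESIEUR *et al.*, 2015, KRZAKALA *et al.*, 2016, DESHPANDE *et al.*, 2017). ZOU and REEVES (2026) give general Gaussian comparisons for normalized free energies and posterior averages, and MONTANARI *et al.* (2018) treat unknown noise in matrix denoising. We borrow from this literature the idea of comparing mutual informations and then adding a weak Gaussian observation. We also use the coordinatewise comparison of channels of KÖRNER and MARTON (1977) and the erasure identity of ASHIKHMIN *et al.* (2004). The new point is a comparison of Bayes risks that is uniform over all priors, with an error that is a small fraction of the Bayes risk itself, apart from the remainder. This uniformity is what yields a statement about risk functions.

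## 2 Connections between Gaussian and non-Gaussian risks

Fix $B>0$ and $\kappa\in(0,1]$. The loss is $\|v\|_A^2=v^\top Av$, where $A$ is a symmetric matrix with eigenvalues in $[\kappa,1]$. The main case is $A=\mathrm{Id}$, and the general case will be used for autoregressive noise. An estimator is a Borel map from $\mathbb R^n$ to $\mathbb R^n$. With $z$ a standard Gaussian vector, put
$$R_P(T,\theta)=\mathrm E\|T(\theta+\xi)-\theta\|_A^2,\qquad R^G_\tau(T,\theta)=\mathrm E\|T(\theta+\tau^{-1/2}z)-\theta\|_A^2,$$
$$N_\delta(S,\theta)=\sum_{i=1}^n\Pr\{|S_i(\theta+\delta^{-1/2}z)-\theta_i|>\delta\}.$$

The Fisher information of an arbitrary distribution is
$$J(P)=\sup_{\psi\in C_c^\infty(\mathbb R)}\mathrm E\{2\psi'(\xi_1)-\psi(\xi_1)^2\}\in(0,\infty].$$
It equals $\int p'^2/p$ when $P$ has an absolutely continuous density $p$, and is infinite otherwise (HUBER, 1981, Section 4.4). Let $D(x)$ be the Kullback–Leibler divergence of the law of $\xi_1+x$ from $P$. The following assumption is needed only for converse statements.

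**A1.** $J(P)<\infty$, the function $D$ is bounded on bounded sets, and $D(x)\le\{J(P)/2+o(1)\}x^2$ as $x\to0$.

We write $I(\cdot\,;\cdot)$ for mutual information and $H$ for entropy, with natural logarithms.

### 2.1 Information carried by one observation

We first reduce an arbitrary noise to a smooth noise belonging to a finite-dimensional family. Let $k\ge\max(2,2B)$ be an integer. Let $\zeta_k$ be an independent variable on $[-\pi k,\pi k)$ which is uniform with probability $1/k$, and otherwise has the Fejér density
$$\frac1{2\pi k}\sum_{|j|<k^2}\Big(1-\frac{|j|}{k^2}\Big)e^{\mathrm ijx/k}.$$
Denote by $p_k$ the density of $\xi_1+\zeta_k$ modulo $2\pi k$. For a positive smooth density $p$ on this circle, put $r(p)=\int e^{\mathrm ix/k}p(x)\,dx$ and $J(p)=\int p'^2/p$. Integration by parts gives
$$J(p)\ge\int(2\psi'-\psi^2)p \tag{2}$$
for every smooth periodic $\psi$, with equality for $\psi=-p'/p$.

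LEMMA 1. *For every $P$, we have $r(p_k)\to1$ and $\liminf_kJ(p_k)\ge J(P)$.*

PROOF. The Fejér density is at most $\pi/(2kx^2)$, so $\zeta_k\to0$ in probability. The representative of $\xi_1+\zeta_k$ in $[-\pi k,\pi k)$ therefore tends to $\xi_1$ in probability. This gives the first assertion. For the second, apply (2) to the periodization of a fixed $\psi\in C_c^\infty(\mathbb R)$ and let $k\to\infty$. □

Let $\mathcal Q_k$ be the set of densities $p$ on the circle such that:

- $p$ is a trigonometric polynomial with frequencies $j/k$, $|j|<k^2$;
- $p\ge1/(2\pi k^2)$;
- $r(p)$ is real and at least $1/2$.

This is a compact subset of a space of dimension less than $2k^2$. Each derivative of $\log p$ is bounded uniformly over $\mathcal Q_k$, and so is $J(p)$. Taking $\psi(x)=\sin(x/k)/(2k)$ in (2) gives $J(p)\ge1/(4k^2)$. By Lemma 1, a translate of $p_k$ belongs to $\mathcal Q_k$ for all large $k$. No translation is needed when $P$ is symmetric.

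Now let $X$ have a finitely supported law $\nu$ on $[-B,B]$, with mean $m$ and variance $v$. Put $\mu_3=\mathrm E|X-m|^3$ and, for $0<\delta\le2B$,
$$b_\delta(\nu)=\min_a\Pr\{|X-a|>\delta\}.$$
The function $b_\delta$ is concave in $\nu$. A minimizer $a\in[-B,B]$ satisfies $|m-a|\le\delta+2Bb_\delta(\nu)$. Treating separately the cases $b_\delta(\nu)\le\delta/(2B)$ and $b_\delta(\nu)>\delta/(2B)$, we obtain
$$\Pr\{|X-m|>3\delta\}\le\frac{2B}\delta b_\delta(\nu),\qquad\frac{v^2}{2B}\le\mu_3\le3\delta v+\frac{(2B)^4}\delta b_\delta(\nu). \tag{3}$$

For a given additive noise, on the line or on the circle, write $\iota(\nu)=I(X;X+\text{noise})$. The next lemma is a uniform version of the classical weak-signal expansion of this quantity (see PRELOV and VAN DER MEULEN, 1993).

LEMMA 2. *Consider a noise satisfying A1, with Fisher information $J$, and let $\epsilon>0$. For all sufficiently small $\delta$ there is a constant $C$ such that, for every $\nu$,*
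$$|\iota(\nu)-Jv/2|\le\epsilon v+Cb_\delta(\nu).$$
*The same holds uniformly over noise densities in $\mathcal Q_k$, and uniformly over Gaussian noises whose Fisher information is bounded above. For densities in $\mathcal Q_k$ we also have $\iota(\nu)\le\Lambda v$, where $\Lambda$ depends only on $k$.*

PROOF. Using the law of $m+\text{noise}$ as a reference measure gives $\iota(\nu)\le\mathrm ED(X-m)$. The upper bound follows from A1 and (3). For Gaussian noise, $D(x)=Jx^2/2$. Uniformly over $\mathcal Q_k$, Taylor's formula gives $D(x)=Jx^2/2+O(|x|^3)$ and $D(x)\le\Lambda x^2$. This proves all the upper bounds.

For the lower bound, write $Y=X+\xi_1$, and let $X'$ be a copy of $X$ independent of $Y$. The variational formula for divergence implies
$$\iota(\nu)\ge\mathrm Ef(X,Y)-\mathrm E\{e^{f(X',Y)}-1\}$$
for bounded $f$. Take $f(x,y)=(x-m)\psi(y-m)$, where $\psi,\psi',\psi''$ are bounded. The first term is $v\,\mathrm E\psi'(\xi_1)+O(\mu_3)$. The second is
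$$\tfrac12v\,\mathrm E\psi(Y-m)^2+O(\mu_3)=\tfrac12v\,\mathrm E\psi(\xi_1)^2+O(\mu_3),$$
because $v^{3/2}\le\mu_3$. Hence
$$\iota(\nu)\ge\tfrac12v\,\mathrm E\{2\psi'(\xi_1)-\psi(\xi_1)^2\}-C'\mu_3,$$
where $C'$ depends only on $B$ and the bounds on $\psi,\psi',\psi''$.

Choose $\psi$ nearly attaining $J$, and apply (3). On $\mathcal Q_k$, use $\psi=-p'/p$. For Gaussian noise, use $\psi(x)=\sqrt J\psi_0(\sqrt Jx)$, with $\psi_0$ nearly optimal for the standard normal law. These choices give the stated uniformity. □

The following lemma shows that side information which says little about an observation also changes the estimate little. The noise density is allowed to be unknown.

LEMMA 3. *Let $\omega$ be a random label with finitely many values, and let $p_\omega\in\mathcal Q_k$. Let $U$ be a random variable that includes $\omega$. Suppose that $Y=X+\text{noise}$, where the noise has density $p_\omega$ conditionally on $(X,U)$. Put $m_U=\mathrm E(X\mid U)$ and $v_U=\operatorname{Var}(X\mid U)$. Then*
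$$\operatorname{Var}(m_U)\le64k^2I(U;Y)+2\,\mathrm Ev_U^2,\qquad|\mathrm E(X\mid U,Y)-m_U|\le C_kv_U.$$
*In particular, $v\le64k^2\iota(\nu)$ for every noise density in $\mathcal Q_k$.*

PROOF. We have $\mathrm E\sin\{(Y-a)/k\}=\mathrm E[r(p_\omega)\sin\{(X-a)/k\}]$. This is nonnegative at $a=-B$ and nonpositive at $a=B$. Choose $a\in[-B,B]$ at which it vanishes, and put
$$g(U)=\mathrm E[\sin\{(Y-a)/k\}\mid U].$$
Pinsker's inequality gives $\mathrm Eg(U)^2\le2I(U;Y)$. By Taylor's formula,
$$\big|g(U)/r(p_\omega)-\sin\{(m_U-a)/k\}\big|\le v_U/(2k^2).$$
Since $|\sin x|\ge|x|/2$ for $|x|\le1$, it follows that $|m_U-a|\le4k|g(U)|+v_U/k$. Squaring and taking expectations proves the first inequality.

If $\nu_U$ is the conditional law of $X$ given $U$, Bayes' formula gives
$$\mathrm E(X\mid U,Y)-m_U=\frac{\int(x-m_U)\{p_\omega(Y-x)-p_\omega(Y-m_U)\}\,\nu_U(dx)}{\int p_\omega(Y-x)\,\nu_U(dx)}.$$
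Its absolute value is at most $v_U\|p_\omega'\|_\infty/\min p_\omega$. For the last assertion, take $\omega$ constant and $U=X$. □

### 2.2 Comparison of Bayes risks

In this subsection, $\theta$ is random with finitely many values in $[-B,B]^n$. For a positive semidefinite matrix $M$ and an observation $V$, put
$$e_M(V)=\mathrm E\|\theta-\mathrm E(\theta\mid V)\|_M^2,\qquad G_M=M^{1/2}\theta+z.$$
A scalar in place of $M$ stands for that multiple of the identity. Distinct Gaussian observations have independent noises. By sufficiency, the pair $(G_M,G_{M'})$ is equivalent to $G_{M+M'}$.

GUO *et al.* (2005) proved that $\frac d{ds}I(\theta;G_{sM})=\frac12e_M(G_{sM})$. The right side decreases in $s$. Applying this identity conditionally on $V$ and integrating over $[0,1]$ gives
$$\tfrac12e_M(V,G_M)\le I(\theta;G_M\mid V)\le\tfrac12e_M(V). \tag{4}$$

An observation $Y$ is called *memoryless* if, given $\theta$, its coordinates are independent and $Y_i$ is drawn from a fixed kernel evaluated at $\theta_i$. Let $\iota_Y(\nu)$ be the mutual information of that kernel with input law $\nu$.

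LEMMA 4. *Let $Y,Y'$ be memoryless, with $\iota_Y(\nu)\le\iota_{Y'}(\nu)+Cb_\delta(\nu)$ for all $\nu$, where $C\ge0$. If $Y,Y',V$ are independent given $\theta$, then*
$$I(\theta;Y\mid V)\le I(\theta;Y'\mid V)+C\sum_i\mathrm Eb_\delta\{\mathcal L(\theta_i\mid V)\}.$$

PROOF. Replace $Y_i$ by $Y_i'$ one coordinate at a time. Let $V_i$ consist of $V$ and the other $n-1$ observations present at step $i$, and put $\nu_i=\mathcal L(\theta_i\mid V_i)$. By the chain rule, the information lost at this step is
$$\mathrm E\{\iota_Y(\nu_i)-\iota_{Y'}(\nu_i)\}\le C\,\mathrm Eb_\delta(\nu_i).$$
Concavity of $b_\delta$ allows us to replace $V_i$ by $V$ on the right. Now sum over $i$. □

We begin with the easier direction.

PROPOSITION 1. *Assume A1, and let $\tau>J(P)$ and $\eta>0$. There are $\delta>0$ and $C$, depending only on $P,\tau,B,\kappa,\eta$, such that for $Y=\theta+\xi$,*
$$e_A(G_\tau)\le(1+\eta)e_A(Y)+CN,\qquad N=\sum_i\mathrm Eb_\delta\{\mathcal L(\theta_i\mid G_\delta)\}.$$

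PROOF. Write $J=J(P)$ and $t=(\tau-J)/3$, and take $0<\epsilon<\min(J,t,\eta\kappa t/2)$. By Lemma 2, with tolerance $\epsilon/4$, and Lemma 4, there are $\delta\le t$ and $C_1$ such that
$$I(\theta;G_{J-\epsilon}\mid V)-C_1N\le I(\theta;Y\mid V)\le I(\theta;G_{J+\epsilon}\mid V)+C_1N \tag{5}$$
for every collection $V$ of Gaussian observations containing $G_\delta$.

Put $W=G_{tA+2\epsilon}$. We use (4), the left side of (5) with $V=(G_\delta,W)$, and the right side with $V=G_\delta$:
$$\begin{aligned}
\tfrac12e_{tA+2\epsilon}(Y)&\ge I(\theta;Y,W\mid G_\delta)-I(\theta;Y\mid G_\delta)\\
&\ge I(\theta;G_{J-\epsilon},W\mid G_\delta)-I(\theta;G_{J+\epsilon}\mid G_\delta)-2C_1N\\
&=I(\theta;G_{tA}\mid G_{J+\epsilon},G_\delta)-2C_1N\\
&\ge\tfrac t2e_A(G_\tau)-2C_1N.
\end{aligned}$$
The last step uses $A\preceq\mathrm{Id}$ and $J+\epsilon+\delta+t\le\tau$. Finally, $tA+2\epsilon\,\mathrm{Id}\preceq(1+\eta)tA$. □

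In the other direction, the same argument bounds the risk of an observer who has some extra Gaussian data and knows the noise density. We must then show that this extra information can be dispensed with.

PROPOSITION 2. *Let $(\theta,\omega)$ have any finitely supported joint law. To each label $\omega$ attach a density $p_\omega\in\mathcal Q_k$ and a number $0<\tau_\omega\le(1-1/k)J(p_\omega)$. Given $(\theta,\omega)$, let $Y$ be $\theta$ plus i.i.d. noise with density $p_\omega$, modulo $2\pi k$. For every $\eta>0$ there are $\delta>0$ and $C$, depending only on $k,B,\kappa,\eta$, such that*
$$e_A(Y)\le(1+\eta)e_A(G_{\tau_\omega},\omega)+CN+CH(\omega),\qquad N=\sum_i\mathrm Eb_\delta\{\mathcal L(\theta_i\mid G_\delta,\omega)\}.$$

PROOF. Put $h=1/(4k)$, $J_\omega=J(p_\omega)$ and $\mathcal E=e_1(G_{\tau_\omega},\omega)$. We shall choose $t$, then $\epsilon$, then $\delta$, all positive and subject to
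$$\gamma:=64k^2t\le h,\qquad\epsilon\le\min\{t/2,\ h/(4k^2)\},\qquad\delta\le t.$$
In particular, $uJ_\omega-\epsilon\ge\tau_\omega$ whenever $u\ge1-3h$. Define the side information $Z=(G_\delta,G_t)$ and $U=(Z,\omega)$.

Let $Y^u$ be obtained by keeping each coordinate of $Y$ independently with probability $u$ and marking the others as erased. Let $Y^u_{-i}$ omit coordinate $i$. For any $V$, the quantity $I(V;Y^u)$ is the polynomial $\sum_Ku^{|K|}(1-u)^{n-|K|}I(V;Y_K)$, summed over subsets $K$ of the coordinates. Differentiation and the chain rule give
$$\frac d{du}I(V;Y^u)=\sum_iI(V;Y_i\mid Y^u_{-i}). \tag{6}$$
The same identity holds with further conditioning.

*Step 1: the risk with side information.* Given $\omega$, erasure multiplies the information in one observation by $u$. Apply Lemmas 2 and 4 for each value of $\omega$. For $\delta$ small enough, there is $C_1$ such that
$$I(\theta;G_{uJ_\omega-\epsilon}\mid V)-C_1N\le I(\theta;Y^u\mid V)\le I(\theta;G_{uJ_\omega+\epsilon}\mid V)+C_1N$$
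for all $u\in[1-3h,1]$, whenever $V$ consists of $V_0=(G_\delta,\omega)$ and possibly other Gaussian observations. Together with (4), this gives
$$\begin{aligned}
\tfrac t2e_A(Y^u,U)&\le I(\theta;Y^u,G_{tA}\mid V_0)-I(\theta;Y^u\mid V_0)\\
&\le I(\theta;G_{uJ_\omega+\epsilon},G_{tA}\mid V_0)-I(\theta;G_{uJ_\omega-\epsilon}\mid V_0)+2C_1N\\
&=I(\theta;G_{tA+2\epsilon}\mid G_{uJ_\omega-\epsilon},V_0)+2C_1N\\
&\le\tfrac12e_{tA+2\epsilon}(G_{\tau_\omega},\omega)+2C_1N.
\end{aligned}$$
The first line uses the fact that $G_t$ is at least as informative as $G_{tA}$. Thus
$$e_A(Y^u,U)\le e_A(G_{\tau_\omega},\omega)+\frac{2\epsilon}t\mathcal E+\frac{4C_1}tN. \tag{7}$$

The same calculation with $A=\mathrm{Id}$ gives $e_1(Y^u,U)\le\bar{\mathcal E}$, where $\bar{\mathcal E}=2\mathcal E+4C_1N/t$. Put $v_i(u)=\operatorname{Var}(\theta_i\mid Y^u_{-i},U)$. Coordinate $i$ is erased with probability $1-u$, so $e_1(Y^u,U)\ge(1-u)\sum_i\mathrm Ev_i(u)$. Hence
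$$\sum_i\mathrm Ev_i(u)\le\bar{\mathcal E}/h,\qquad1-3h\le u\le1-h. \tag{8}$$

*Step 2: the information added by $Z$.* Put $F(u)=I(\theta;Y^u,Z\mid\omega)$. By (6), the last assertion of Lemma 2 and (8),
$$F'(u)\le\Lambda\bar{\mathcal E}/h,\qquad1-3h\le u\le1-h.$$
Let $u_0=1-2h$. Given $\omega$, let $\iota$ be the information function of the noise $p_\omega$. The information in one coordinate of $(Y^{u_0-\gamma},Z)$ is at most
$$(u_0-\gamma)\iota(\nu)+(\delta+t)v/2\le u_0\,\iota(\nu),$$
by Lemma 3 and the definition of $\gamma$. Lemma 4, with $C=0$, therefore gives $F(u_0-\gamma)\le I(\theta;Y^{u_0}\mid\omega)$. Consequently,
$$I(\theta;Z\mid Y^{u_0},\omega)\le F(u_0)-F(u_0-\gamma)\le\gamma\Lambda\bar{\mathcal E}/h. \tag{9}$$

*Step 3: removal of the side information.* Since $Z$ and $Y$ are independent given $(\theta,\omega)$,
$$I(U;Y^{1-h})-I(U;Y^{u_0})\le I(U;Y\mid Y^{u_0})\le H(\omega)+I(\theta;Z\mid Y^{u_0},\omega).$$
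By (6), (9) and the mean value theorem, some $u\in[1-2h,1-h]$ satisfies
$$\sum_iI(U;Y_i\mid Y^u_{-i})\le H(\omega)/h+\gamma\Lambda\bar{\mathcal E}/h^2. \tag{10}$$
Fix this $u$, and put
$$\bar m=\mathrm E(\theta\mid Y^u,U),\qquad m_i=\mathrm E(\theta_i\mid Y^u_{-i},U),\qquad a_i=\mathrm E(\theta_i\mid Y^u_{-i}).$$
Lemma 3, applied conditionally on $Y^u_{-i}$, gives
$$\mathrm E(m_i-a_i)^2\le64k^2I(U;Y_i\mid Y^u_{-i})+2\,\mathrm Ev_i(u)^2,\qquad|\bar m_i-m_i|\le C_kv_i(u).$$
By (3), (8) and concavity of $b_\delta$,
$$\sum_i\mathrm Ev_i(u)^2\le6B\delta\,\bar{\mathcal E}/h+(2B)^5N/\delta.$$
Combining these bounds with (10), and using $\delta\le t$ and $\gamma=64k^2t$, we obtain
$$\mathrm E\|\bar m-a\|^2\le C_2t\,\mathcal E+C_2H(\omega)+C_3N. \tag{11}$$
Here $C_2$ depends only on $k$ and $B$, while $C_3$ may also depend on $t,\epsilon,\delta$.

The vector $a$ depends only on $Y$ and independent randomization. By orthogonality of conditional expectations,
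$$e_A(Y)\le\mathrm E\|\theta-a\|_A^2=e_A(Y^u,U)+\mathrm E\|\bar m-a\|_A^2.$$
Insert (7) and (11). Choose $t$, and then $\epsilon$, so that $C_2t+2\epsilon/t\le\eta\kappa$. Since $\kappa\mathcal E\le e_A(G_{\tau_\omega},\omega)$, the result follows. □

### 2.3 Comparison of risk functions

The passage from Bayes risks to risk functions is a standard duality argument.

LEMMA 5. *Let $(Q_\vartheta)$ be a family of distributions dominated by a $\sigma$-finite measure. To each $\vartheta$ attach a target $\theta(\vartheta)\in[-B,B]^n$ and a bound $\varrho(\vartheta)\in[0,\infty]$. Suppose that, for every finitely supported prior $\pi$, the Bayes risk is at most $\int\varrho\,d\pi$. Then there is an estimator with values in $[-B,B]^n$ whose risk is at most $\varrho(\vartheta)$ for every $\vartheta$.*

PROOF. Discard the parameters with infinite bound. The estimators with values in the cube form a convex, weak-$*$ compact subset of $L_\infty$, which contains all posterior means. The risk at $\vartheta$ equals
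$$\sup_g\int\{2g^\top A(T-\theta(\vartheta))-g^\top Ag\}\,dQ_\vartheta,$$
where $g$ ranges over bounded measurable maps. It is therefore convex and lower semicontinuous in $T$.

The theorem of FAN (1953) gives $\min_T\sup_\pi=\sup_\pi\min_T$ for a function that is convex and lower semicontinuous in $T$ on a compact convex set, and concave in $\pi$ on a convex set. Apply it to the average risk minus $\int\varrho\,d\pi$. □

We can now prove the main result.

THEOREM 1. *Let $P$ be any distribution on $\mathbb R$, and let $\tau,\eta>0$. In each of the following cases there are $\delta>0$ and $C$, depending only on $P,\tau,B,\kappa,\eta$, for which the conclusion holds for every $n$, every $A$ with eigenvalues in $[\kappa,1]$, and all estimators $T$ and $S$.*

*(a) If $\tau<J(P)$, there is an estimator $T^*$ such that*
$$R_P(T^*,\theta)\le(1+\eta)R^G_\tau(T,\theta)+CN_\delta(S,\theta)\qquad\text{for all }\theta\in[-B,B]^n.$$

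*(b) If A1 holds and $\tau>J(P)$, there is an estimator $T^*$ such that*
$$R^G_\tau(T^*,\theta)\le(1+\eta)R_P(T,\theta)+CN_\delta(S,\theta)\qquad\text{for all }\theta\in[-B,B]^n.$$

PROOF. For any prior, the Bayes risk is at most the average risk of $T$. Likewise, the quantity $N$ in Propositions 1 and 2 is at most the average of $N_\delta(S,\theta)$. Part (b) thus follows from Proposition 1 and Lemma 5.

For (a), use Lemma 1 to choose $k$ such that $(1-1/k)J(p_k)\ge\tau$ and a translate $p$ of $p_k$ lies in $\mathcal Q_k$. Add independent copies of $\zeta_k$ to the data, translate, and reduce modulo $2\pi k$. The resulting noise has density $p$. Proposition 2, with $\omega$ constant, and Lemma 5 give a randomized estimator with the required risk. Averaging it over the added variables does not increase the risk. □

To treat unknown noise, let $\mathcal P_k(\tau)$ be the set of symmetric distributions satisfying
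$$r(p_k)\ge1/2,\qquad(1-1/k)J(p_k)\ge\tau.$$
By Lemma 1, every symmetric $P$ with $J(P)>\tau$ belongs to $\mathcal P_k(\tau)$ for all large $k$.

THEOREM 2. *Let $k\ge\max(2,2B)$ and $\eta>0$. There are $\delta>0$ and $C$, depending only on $k,B,\kappa,\eta$, with the following property. For every $n\ge2$, every $A$ with eigenvalues in $[\kappa,1]$, and every finite list $(\tau_l,T_l,S_l)$, $l=1,\dots,L$, of positive numbers and estimators, there is a single estimator $T^*$ such that*
$$R_P(T^*,\theta)\le(1+\eta)R^G_{\tau_l}(T_l,\theta)+CN_\delta(S_l,\theta)+C\log(nL)$$
*for all $l$, all $P\in\mathcal P_k(\tau_l)$ and all $\theta\in[-B,B]^n$.*

PROOF. For each $l$, choose a maximal $n^{-2}$-separated subset, in $L_1$ distance, of
$$\{p\in\mathcal Q_k:(1-1/k)J(p)\ge\tau_l\}.$$
A volume bound shows that it has at most $(3n^2)^{2k^2}$ elements. Use as labels the pairs $\omega=(l,p)$, with $p$ in the $l$th subset. Under any prior, $H(\omega)\le\log L+2k^2\log(3n^2)$. Proposition 2 and Lemma 5, with parameter $(\theta,\omega)$, give an estimator with values in the cube that satisfies the required bound for each of these circular noises.

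Apply this estimator after adding copies of $\zeta_k$ to the data and reducing modulo $2\pi k$. If $P\in\mathcal P_k(\tau_l)$, then $p_k$ is within $n^{-2}$ of an element of the $l$th subset. The corresponding laws of the whole sample are within $1/n$ in $L_1$. The loss is at most $4B^2n$, so the two risks differ by at most $4B^2$. Finally, average over the added variables. □

We turn to minimax risks, with $A=\mathrm{Id}$. Write $R_P(\Theta)$, $R^G_\tau(\Theta)$ and $N_\delta(\Theta)$ for the infimum over estimators of the supremum over $\theta\in\Theta$. Consider sets $\Theta_n\subset[-B,B]^n$, each with more than one point, where $n\to\infty$ along a fixed sequence of integers.

**A2.** Each $\Theta_n$ is star-shaped, and $N_\delta(\Theta_n)=o\{R^G_1(\Theta_n)\}$ for every $\delta>0$.

COROLLARY 1. *Assume A2.*

*(i) For every $P$ and every finite $\tau\in(0,J(P)]$, we have $R_P(\Theta_n)\le\{1+o(1)\}R^G_\tau(\Theta_n)$.*

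*(ii) If A1 holds, then $R_P(\Theta_n)/R^G_{J(P)}(\Theta_n)\to1$.*

*(iii) Take countably many sequences $(\Theta_n)$, each with its own bound $B$, satisfying A2 and $R^G_1(\Theta_n)/\log n\to\infty$. A single sequence of estimators attains the bound in (i) for all of them and for every fixed symmetric $P$.*

PROOF. For $\tau<\tau'$,
$$R^G_{\tau'}(\Theta_n)\le R^G_\tau(\Theta_n)\le(\tau'/\tau)R^G_{\tau'}(\Theta_n). \tag{12}$$
The first inequality follows by adding noise. For the second, shrink the data towards a star centre by the factor $\sqrt{\tau/\tau'}$, estimate, and undo the shrinkage.

Now take suprema over $\Theta_n$ and infima over $T,S$ in Theorem 1. By A2 and (12), the remainder is negligible. Letting $\eta\to0$, and using (12) to reach $\tau=J(P)$ when this is finite, proves (i) and (ii).

For (iii), enumerate the sequences and the positive rationals. For each $k\ge2$, apply Theorem 2 with $B=k/2$ and $\eta=1/k$. The list contains nearly minimax estimators and pilots for the first $k$ rationals and for those of the first $k$ sequences whose bound is at most $k/2$. There is then $n_k$ such that, for $n\ge n_k$, the maximal risk over $\Theta_n$ is at most $(1+4/k)R^G_\tau(\Theta_n)$ for each listed pair and all $P\in\mathcal P_k(\tau)$. Let $k=k(n)\to\infty$ slowly enough that $n\ge n_{k(n)}$. Lemma 1 and (12) complete the proof. □

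Two remarks describe the scope of these results. First, the remainder in Theorem 1 cannot be omitted. Take $n=1$ and Cauchy noise. The prior on $\{-B,B\}$ with equal weights forces a risk of at least $B^2\Pr\{\xi_1>B\}$, which is unbounded in $B$, whereas $T(y)=y$ has Gaussian risk $1/\tau$. The same obstruction arises when the noise is i.i.d. in the wavelet domain and each large coefficient is observed only once. Our results therefore do not settle the minimax behaviour of the rules of ANTONIADIS *et al.* (2002) in that model. The applications below concern noise generated at the sample points.

Second, Theorem 1 holds in situations where Le Cam equivalence fails. Let $a_n=n^{-0.3}$. On $[-a_n,a_n]^n$, the pilot $S=0$ makes the remainder vanish for large $n$. Consider testing $\theta=0$ against independent random signs $\theta_i=\pm a_n$. The squared Hellinger distance per coordinate is of order $a_n^3$ for Laplace noise, and of order $a_n^4$ for Gaussian noise of any fixed variance. The hypotheses can be distinguished consistently in the first model and are asymptotically indistinguishable in the second. Yet both parts of Theorem 1 apply, since Laplace noise satisfies A1 (Section 3.2).

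## 3 Denoising examples

### 3.1 White and autoregressive Cauchy noise

For one-dimensional signals, the remainder is controlled by the total variation $\mathrm{TV}(\theta)=\sum_i|\theta_{i+1}-\theta_i|$. The next statement includes white noise as the case $\rho=0$.

COROLLARY 2. *Let $|\rho|<1$, $\xi_0=0$ and $\xi_i=\rho\xi_{i-1}+Z_i$, where the $Z_i$ are i.i.d. with distribution $P$. Let $\xi^G$ follow the same recursion with $\mathcal N(0,1/\tau)$ innovations, where $0<\tau<J(P)$. For every $\eta>0$ there is $C=C(P,\tau,\rho,B,\eta)$ such that, for every $n\ge2$ and every estimator $T$, some estimator $T^*$ satisfies*
$$\mathrm E\|T^*(\theta+\xi)-\theta\|^2\le(1+\eta)\mathrm E\|T(\theta+\xi^G)-\theta\|^2+C\{1+\mathrm{TV}(\theta)\}\log n$$
*for all $\theta\in[-B,B]^n$. If A1 holds and $\tau>J(P)$, the same is true with $\xi$ and $\xi^G$ exchanged.*

PROOF. Let $W$ be the bidiagonal matrix with $W\xi=Z$. Its singular values lie in $[1-|\rho|,1+|\rho|]$. The vector $\theta'=W\theta$ lies in $[-2B,2B]^n$, and $\mathrm{TV}(\theta')\le2\mathrm{TV}(\theta)+B$. Apply Theorem 1 to $\theta'$ and the estimator $WTW^{-1}$, with $A=(1-|\rho|)^2(WW^\top)^{-1}$. Since $\|Wv\|_A^2=(1-|\rho|)^2\|v\|^2$, it remains only to choose the pilot.

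Put $w=\lceil8\delta^{-3}\log n\rceil$. If $n<w$, any pilot has $N_\delta\le w$. Otherwise, average the data over consecutive blocks with lengths between $w$ and $2w$. The noise in an average exceeds $\delta/2$ in absolute value with probability at most $2/n$. The oscillation of $\theta'$ exceeds $\delta/2$ on at most $2\mathrm{TV}(\theta')/\delta$ blocks. Hence $N_\delta(S,\theta')\le2+4w\,\mathrm{TV}(\theta')/\delta$. □

The estimator $T$ is unrestricted. It may be a translation-invariant thresholding rule, a total variation estimator or a trained denoiser.

For the Cauchy distribution with inverse scale $\bar\alpha$,
$$D(x)=\log(1+\bar\alpha^2x^2/4),\qquad J(P)=\bar\alpha^2/2,$$
so A1 holds. In the sense of Corollary 2, Cauchy innovations are thus equivalent to Gaussian innovations of variance $2/\bar\alpha^2$. This covers the autoregressive noise with $\rho=0.9$ simulated by ANTONIADIS *et al.* (2002), when started at zero. For comparison, local medians of white Cauchy noise give the larger level $\pi^2/(4\bar\alpha^2)$.

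### 3.2 Smoothness classes and exponential power noise

Divide $[0,1]^d$ into $n=m^d$ equal cells, with $m$ a power of two. For a class $\mathcal F$ of functions, let $\Theta_n$ be the set of their vectors of cell averages.

COROLLARY 3. *Assumption A2, and hence Corollary 1(i) and (ii), holds in each of the following cases.*

*(a) $\mathcal F$ is a compact convex subset of $C([0,1]^d)$ with more than one element.*

*(b) $\mathcal F=\{f:\|f\|_{B^s_{\beta,q}}\le Q,\ \|f\|_\infty\le B\}$, where $Q>0$, $1\le\beta<\infty$, $1\le q\le\infty$ and $s>d(1/\beta-1/2)_+$.*

*Corollary 1(iii) applies to any countable family of classes of type (b).*

PROOF. In both cases $\Theta_n$ is convex.

(a) By equicontinuity, there is a fixed dyadic partition on whose cubes every $f\in\mathcal F$ oscillates by at most $\delta/2$. Averaging over these cubes gives $N_\delta(\Theta_n)\le2ne^{-cn}$ for some $c>0$ and all large $n$. For large $n$, the set $\Theta_n$ also contains a segment of length one, so $R^G_1(\Theta_n)$ is bounded away from zero.

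(b) Take a number of disjoint smooth wavelet bumps of order $2^{jd}$, where $2^j\asymp n^{1/(2s+d)}$. Give them arbitrary signs and amplitude a small multiple of $2^{-js}$. The resulting functions belong to $\mathcal F$, and the vector of cell averages of each bump has norm of order one. The usual hypercube bound gives
$$R^G_1(\Theta_n)\ge c\,n^{d/(2s+d)}.$$

For the pilot, fit polynomials of a fixed degree at least $s$ by least squares on dyadic blocks of $w^d$ cells. The entries of each fitting matrix are $O(w^{-d})$. The fit is therefore uniformly bounded on $\ell_\beta$, and its noise has variance $O(\delta^{-1}w^{-d})$ at each cell. With $w^d$ of the order of a sufficiently large multiple of $\log n$, the expected number of noise errors above $\delta/2$ is at most one.

Piecewise polynomials on these blocks approximate $f$ in $L_\beta$ with error $O\{(w/m)^s\}$, uniformly over the Besov ball (DEVORE and POPOV, 1988). Cell averages of a polynomial form a polynomial in the cell index. Thus the sum of the $\beta$th powers of the absolute biases is $O\{n(w/m)^{s\beta}\}$. Markov's inequality gives
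$$N_\delta(\Theta_n)=O\{1+n^{1-s\beta/d}(\log n)^{s\beta/d}\}.$$
Finally, $1-s\beta/d<d/(2s+d)$ is equivalent to $s>d(1/\beta-1/2)$. □

Case (a) requires no minimal order of smoothness, and case (b) includes classes of discontinuous functions. Neither requires knowledge of the Gaussian minimax constant.

Consider now the exponential power density proportional to $\exp\{-(|x|/\bar\alpha)^{\bar\beta}\}$, and put $\phi(x)=(|x|/\bar\alpha)^{\bar\beta}$. Then $D(x)=\mathrm E\phi(\xi_1+x)-\mathrm E\phi(\xi_1)$. If $\bar\beta>1/2$, the derivative $\phi'$ is locally square integrable, and $D''(x)=\mathrm E\{\phi'(\xi_1+x)\phi'(\xi_1)\}$ is continuous. Since $D(0)=D'(0)=0$ and $D''(0)=J(P)$, assumption A1 holds. The equivalent Gaussian variance is
$$\frac1{J(P)}=\frac{\bar\alpha^2\,\Gamma(1/\bar\beta)}{\bar\beta^2\,\Gamma(2-1/\bar\beta)}.$$
If $\bar\beta\le1/2$, then $J(P)=\infty$. Over the classes of Corollary 3, such noise is asymptotically no harder than Gaussian noise of any fixed positive variance. We do not determine the exact risk in this case.

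Finally, the mixture $0.95\,\mathcal N(0,225)+0.05\,\mathcal N(0,2500)$, used for images by ANTONIADIS *et al.* (2002), satisfies A1 because its log-density has a bounded continuous second derivative. Its variance is $338.75$. The inequality $J(P)\ge(\mathrm E\psi')^2/\mathrm E\psi^2$, with $\psi(x)=\sin(x/30)$, gives $1/J(P)<264$. For every class in Corollary 3, the Gaussian variance that determines the asymptotic minimax risk is therefore more than 22% below the actual variance of this noise.
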